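# Data Requirements for Topology and Admittance Estimation in Three-Phase and Multi-Conductor Electric Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many operating points are needed to identify a three-phase electric grid of unknown topology. We assume noise-free voltage and current phasors at all $n$ buses, known phase labels, no shunts, and a symmetric (possibly zero) series admittance matrix between each pair of buses. Treating every conductor as a separate node calls for $3n-1$ measurements. We prove that the exact requirement is
$$\left\lceil \tfrac12\left(6n-5-\sqrt{12n^2-36n+25}\right)\right\rceil\approx 1.268\,n .$$
This many generic measurements determine the topology and all admittances, and no smaller set of measurements does. For any fixed number $p\ge 3$ of conductors per bus, we prove that the requirement is asymptotic to $\big(p-\sqrt{p(p-1)/2}\big)n$ as $n\to\infty$. Unknown symmetric shunts have the same cost as one additional bus.

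## 1. Introduction

Estimates of grid topology and line admittances are computed from phasors recorded at distinct operating points. Repeating a measurement can reduce noise, but it supplies no new equations. The number of distinct operating points is therefore a basic limit on every estimation method. The limit matters most in distribution grids, whose records are often incomplete and whose unbalanced phases must be modelled together.

Several authors have studied admittance identification from phasor data. Yuan et al. [3] identify the admittance matrix under full observation, and its Kron reduction when nodes are hidden. Gupta et al. [4] estimate the admittance matrix of untransposed three-phase grids by regression, and Low [5] recovers three-phase radial networks from their Kron reductions. Rin et al. [1], [2] ask how much data is required. Using graph rigidity, they show that $N-1$ measurements are necessary and sufficient for an unknown network of $N$ single-phase nodes. They apply this to unbalanced feeders by making each conductor a node, which gives $3n-1$ measurements for $n$ three-phase buses.

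That count uses the symmetry of the full admittance matrix. A grid made of lines has a second symmetry, because the $3\times3$ admittance of each line is itself symmetric. Each pair of buses then carries six unknowns rather than nine. The two symmetries interact, and the rigidity argument no longer gives the rank of the measurement equations.

In this paper, we determine the data requirement when both symmetries hold, for noise-free measurements at every bus. Theorem 1 gives the generic rank of the three-phase equations and the exact requirement for every $n$. Although one third of the unknowns are removed, about 58% of the measurements are saved in a large grid. Theorem 2 gives the sharp leading constant for each fixed number $p\geq3$ of conductors. For four-wire networks this constant is $4-\sqrt6\approx1.551$.

The closest mathematical work comes from a different subject. Our null space turns out to be the space computed by the algorithm of Johnston, Lovitz and Vijayaraghavan [6] for finding rank-one matrices in a subspace, which builds on De Lathauwer [7]. Dastidar, Weicht and Wein [8, Theorem 2.5] prove a sufficient condition for this space to vanish. Translated to grids, it gives $2n$ measurements for three phases and about $(p+1)n/2$ for $p$ conductors. They also give a necessary condition by counting dimensions, and conjecture from computations that it is the true threshold. When no rank-one matrices are planted, our theorems prove this exactly for $m\times3$ matrices, and to leading order for $m\times p$ matrices with $p\geq 3$ fixed.

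Our approach is to split any ambiguity in the data into pieces that have no nontrivial endomorphisms. For three phases, these pieces form smooth families of known dimension, and generic measurements avoid the unwanted ones. The smoothness lemma is an elementary counterpart of the vanishing of obstructions for stable bundles on the projective plane [9]. The incidence counts follow the style of Schofield [10]. To pass to more conductors, we alternate a restriction argument of Grauert–Mülich type [11] with a duality that comes from quiver semi-invariants [12]–[14].

Section 2 sets up the network equations, and Section 3 states the results. Section 4 gives numerical examples, and Section 5 concludes. The main proofs are in the Appendix.

### Notation

All vector spaces are complex, and $\mathbb S^p$ is the space of complex symmetric $p\times p$ matrices. The symbols $S^2$ and $\Lambda^2$ denote symmetric and exterior squares. The annihilator $(\cdot)^\perp$ is taken without complex conjugation. A property holds for *generic* data if it holds outside a proper algebraic subset, and hence almost everywhere.

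## 2. Preliminaries

Consider $n\ge2$ buses, each with $p$ labelled conductors. The pair $(i,j)$ carries an unknown admittance $\mathbf y_{ij}=\mathbf y_{ji}\in\mathbb S^p$, which is zero when there is no line. The voltages $\mathbf V_i\in\mathbb C^p$ and injected currents $\mathbf I_i\in\mathbb C^p$ satisfy
$$\mathbf I_i=\sum_{j\ne i}\mathbf y_{ij}(\mathbf V_i-\mathbf V_j).\tag{1}$$
A *measurement* records all of these phasors at one operating point. Collect the $e=\binom n2\binom{p+1}2$ free admittance parameters in a vector $\mathbf y$. Stacking (1) over $\tau$ measurements gives
$$\mathbf i=\mathbf A(\mathbf v)\,\mathbf y,\tag{2}$$
where $\mathbf A(\mathbf v)$ is the *voltage coefficient matrix* of the stacked voltages $\mathbf v$. The data determine $\mathbf y$, and with it the topology, exactly when $\operatorname{rank}\mathbf A(\mathbf v)=e$.

Throughout, put
$$m=n-1,\qquad q=\tbinom p2,\qquad E=\mathbb C^m,\qquad B=\mathbb C^p,$$
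and let $b_1,\dots,b_p$ be the standard basis of $B$. We identify $E\otimes B$ with $E^p$.

**Definition 1.** An *array* $Y:D\to E$ is a family of linear maps $Y_{\alpha\beta}=Y_{\beta\alpha}:D\to E$, where $1\le\alpha,\beta\le p$. Its *rank* and *image* are those of the block matrix $\widehat Y=[Y_{\alpha\beta}]:D^p\to E^p$. For a subspace $D'\subseteq D$, write $Y(D')=\sum_{\alpha,\beta}Y_{\alpha\beta}D'$. The *support* of $Y$ is $Y(D)$. The array is *symmetric* if $D=E^*$ and every $Y_{\alpha\beta}$ is a symmetric matrix. For a subspace $W\subseteq E\otimes B$, let $K(W)$ be the space of symmetric arrays whose image lies in $W$.

Take bus $n$ as the reference. Measurement $\ell$ gives the vector $\mathbf u^{(\ell)}=(\mathbf V_i^{(\ell)}-\mathbf V_n^{(\ell)})_{i\le m}\in E\otimes B$.

**Lemma 1.** *Let $W=\{\mathbf u^{(1)},\dots,\mathbf u^{(\tau)}\}^\perp$ and $r=\dim W$. The null space of $\mathbf A(\mathbf v)$ is isomorphic to $K(W)$, and*
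$$\dim K(W)\ \ge\ h(r):=\binom{r+1}2-q\binom m2.\tag{3}$$
*If equality holds for $W$, it holds for every subspace containing $W$.*

*Proof.* Let $Y_{\alpha\beta}$ be the Laplacian with edge weights $(\mathbf y_{ij})_{\alpha\beta}$, with row and column $n$ deleted. This identifies admittance vectors with symmetric arrays. The currents at the first $m$ buses form the vector $\widehat Y\mathbf u^{(\ell)}$, and they determine the current at bus $n$. Since $\widehat Y$ is symmetric, it annihilates every $\mathbf u^{(\ell)}$ exactly when its image lies in $W$.

The symmetric matrices with image in $W$ form the space $S^2W$, of dimension $\binom{r+1}2$. Such a matrix is a symmetric array when each of its $q$ blocks with $\alpha<\beta$ is symmetric. This imposes $q\binom m2$ linear conditions. Equality in (3) means that these conditions are independent on $S^2W$, and they stay independent on a larger space. ∎

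We always have $r\ge pm-\tau$. For $\tau\le pm$, generic voltages give a generic subspace $W$ of dimension $r=pm-\tau$. A direct calculation gives
$$e-h(pm-\tau)=pm\tau-\tbinom\tau2.\tag{4}$$

## 3. Problem Formulation

**Problem 1.** Find the least number $\tau^*(n,p)$ of measurements for which (2) can determine every network of the form (1).

The rank of $\mathbf A(\mathbf v)$ is maximal for generic $\mathbf v$. Hence any $\tau\ge\tau^*$ generic measurements determine every network. For $\tau<\tau^*$, every data set is consistent with infinitely many networks.

### 3.1. Admittance matrix estimation with three phases

**Theorem 1.** *Let $p=3$, $n\ge2$ and $1\le\tau\le3(n-1)$. For generic voltages,*
$$\operatorname{rank}\mathbf A(\mathbf v)=\min\Big\{3n(n-1),\ \ 3(n-1)\tau-\tfrac12\tau(\tau-1)\Big\}.\tag{5}$$
*Consequently,*
$$\tau^*(n,3)=\left\lceil\frac{6n-5-\sqrt{12n^2-36n+25}}2\right\rceil=(3-\sqrt3)\,n+O(1).\tag{6}$$

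*Proof.* See the Appendix. ∎

**Remark 1 (Missing phases and prior information).** Suppose that some buses are known to have only one or two phases, or that some lines are known to be absent. This deletes columns of $\mathbf A(\mathbf v)$, and the remaining columns involve only conductors that exist. So $\tau^*(n,3)$ generic measurements still suffice, although fewer may do.

**Remark 2 (Shunts).** Unknown symmetric shunt admittances are lines to a ground bus. Its voltage is zero, and its current is determined by the other currents. The exact requirement is then $\tau^*(n+1,p)$.

**Remark 3 (Generic loads).** Fix the network and the reference voltage. The map from the other voltages to their power injections is polynomial, between real spaces of equal dimension, so it sends null sets to null sets. Hence, for almost every choice of $\tau\ge\tau^*$ injection profiles at the non-reference buses, every corresponding set of power flow solutions gives $\operatorname{rank}\mathbf A(\mathbf v)=e$.

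**Remark 4 (Scope).** Symmetric blocks describe lines and cables. They need not describe delta–wye transformers, or networks obtained by eliminating unobserved buses. The count of [1] concerns general symmetric admittance matrices, so it does not conflict with (6).

### 3.2. Admittance matrix estimation with any number of conductors

**Theorem 2.** *Fix $p\ge3$ and put $t_p=p-\sqrt{p(p-1)/2}$. Then $\tau^*(n,p)\ge t_p(n-1)$ for every $n\ge2$, and*
$$\lim_{n\to\infty}\frac{\tau^*(n,p)}{n}=t_p .$$

*Proof.* See the Appendix. ∎

**Remark 5 (Rank-one matrices).** Regard $W$ as a space of $m\times p$ matrices. Then $K(W)$ consists of the elements of $S^2W$ that are annihilated by all $2\times2$ minors. The algorithm of [6] certifies that $W$ contains no rank-one matrix when this space is zero. By Theorem 1, it does so for a generic $r$-dimensional space of $m\times3$ matrices if and only if $r(r+1)\le3m(m-1)$.

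## 4. Numerical examples

Table 1 evaluates (6) and the two earlier sufficient counts.

**Table 1.** Number of measurements for an unknown three-phase grid.

| Buses $n$ | Unknowns | From [1]: $3n-1$ | From [8]: $2n$ | Exact: $\tau^*(n,3)$ |
|---|---|---|---|---|
| 3 | 18 | 8 | 6 | 4 |
| 7 | 126 | 20 | 14 | 9 |
| 13 | 468 | 38 | 26 | 17 |
| 34 | 3366 | 101 | 68 | 44 |
| 123 | 45018 | 368 | 246 | 157 |

The modified IEEE 13-node feeder in [1] has 32 conductors, and 31 measurements are used there. By Remark 1, 17 generic measurements suffice once the phase labels and block symmetry are used.

The first row can be checked by hand. Set $\mathbf V_3=0$ and apply
$$(\mathbf V_1,\mathbf V_2)=(b_3,0),\quad(0,b_1),\quad(b_1,-b_2),\quad(b_2,-b_3).$$
Put $L=\mathbf y_{12}+\mathbf y_{13}$, $M=-\mathbf y_{12}$ and $N=\mathbf y_{12}+\mathbf y_{23}$, and suppose that all currents vanish. The first two measurements give $Lb_3=Mb_3=Mb_1=Nb_1=0$, so $M=c\,b_2b_2^\top$ for some scalar $c$. The last two give $Lb_1=Nb_3=c\,b_2$ and $Lb_2=Nb_2=0$. Symmetry of $L$ forces $c=0$, and hence $L=M=N=0$.

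## 5. Conclusion

With noise-free measurements at every bus and symmetric line admittances, an unknown three-phase grid requires exactly the number of operating points in (6), about $1.268n$. For each fixed number $p\geq3$ of conductors we obtained the sharp leading constant. We have not determined the exact integer $\tau^*(n,p)$ for $p\ge4$. The conditioning of (2) near the threshold, which governs its sensitivity to noise, also remains to be studied.

## Appendix

### A. Three phases

In this part $p=3$. Unless stated otherwise, $W\subseteq E\otimes B$ has codimension $\tau$ and dimension $r=3m-\tau$.

**Definition 2.** An *endomorphism* of an array $Y:D\to E_0$ is a pair of linear maps $F:D\to D$ and $G:E_0\to E_0$ with $GY_{\alpha\beta}=Y_{\alpha\beta}F$ for all $\alpha,\beta$. A nonzero array is a *brick* if its only endomorphisms are the scalar multiples of $(\mathrm{id},\mathrm{id})$. A symmetric array with support $E_0$ induces an array $E_0^*\to E_0$. We call it a *symmetric brick* if the induced array is a brick.

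The maps of a brick have no common kernel, and their images span $E_0$. Otherwise there would be a nonzero endomorphism $(F,0)$ or $(0,G)$. Being a brick is a Zariski open condition.

**Lemma 2.** *Let $Y:D\to Y(D)$ be a nonzero array that is not a brick. Then there are proper nonzero subspaces $D_1,D_2\subset D$ with $\dim D_1+\dim D_2=\dim D$ and*
$$\dim Y(D_1)+\dim Y(D_2)\le\dim Y(D),\qquad \operatorname{rank}Y|_{D_1}+\operatorname{rank}Y|_{D_2}\le\operatorname{rank}Y .$$

*Proof.* Take a nonscalar endomorphism $(F,G)$. Since $F$ determines $G$, the map $F$ is not scalar. After subtracting an eigenvalue, we may assume that $F$ is singular and nonzero. Put $D_1=\ker F$ and $D_2=\operatorname{im}F$. Then $G$ annihilates $Y(D_1)$ and maps $Y(D)$ onto $Y(D_2)$, which gives the first inequality. The same argument with $\operatorname{diag}(G,G,G)$ acting on $\operatorname{im}\widehat Y$ gives the second. ∎

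The next lemma is the step that is special to three phases.

**Lemma 3.** *Let $k\ge2$. If nonempty, the set of rank-$k$ bricks $\mathbb C^s\to\mathbb C^a$ is smooth of dimension*
$$6as-(3a-k)(3s-k).$$
*If nonempty, the set of rank-$k$ symmetric bricks with support $\mathbb C^a$ is smooth of dimension*
$$3a(a+1)-\tbinom{3a-k+1}2.$$

*Proof.* The $3a\times3s$ matrices of rank $k$ form a manifold of codimension $(3a-k)(3s-k)$. We show that the $6as$-dimensional linear space of arrays meets it transversally at each brick $Y$.

Under the trace pairing, a block matrix $\Phi$ annihilates the tangent space at $\widehat Y$ exactly when $\Phi\widehat Y=0$ and $\widehat Y\Phi=0$. It annihilates all arrays exactly when $\Phi_{\alpha\beta}=-\Phi_{\beta\alpha}$. We must show that these conditions force $\Phi=0$.

Write $\Phi_{\alpha\beta}=\sum_\gamma\varepsilon_{\alpha\beta\gamma}P_\gamma$, where $\varepsilon$ is the alternating symbol. The equations $\Phi\widehat Y=0$ and $\widehat Y\Phi=0$ say that
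$$F_{\alpha\beta\gamma}=P_\alpha Y_{\beta\gamma}\qquad\text{and}\qquad G_{\alpha\beta\gamma}=Y_{\alpha\beta}P_\gamma$$
are each symmetric in all three indices. Therefore $Y_{\alpha\beta}P_\gamma Y_{\delta\eta}$ is symmetric in its first three indices and in its last three, and hence in all five. In particular,
$$Y_{\alpha\beta}F_{\gamma\delta\eta}=G_{\gamma\delta\eta}Y_{\alpha\beta}.$$
Each pair $(F_{\gamma\delta\eta},G_{\gamma\delta\eta})$ is thus an endomorphism of $Y$, and so equals a scalar $\lambda_{\gamma\delta\eta}$.

Suppose that the symmetric tensor $\lambda$ is nonzero. A change of basis in $B$ preserves ranks, so we may assume $\lambda_{111}=1$. Since $\lambda_{\gamma\delta\eta}Y_{\alpha\beta}$ is symmetric in all five indices,
$$Y_{\alpha\beta}=\lambda_{11\alpha}Y_{1\beta}=\lambda_{11\alpha}\lambda_{11\beta}Y_{11}.$$
Then $Y_{11}$ is invertible, and every linear map $F$ extends to an endomorphism. This forces $s=a=1$ and $k=1$, a contradiction. Hence $\lambda=0$, that is, $P_\alpha Y_{\beta\gamma}=0$ for all indices. The images of the $Y_{\beta\gamma}$ span $\mathbb C^a$, so $\Phi=0$.

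For the second statement, work inside the symmetric $3a\times3a$ matrices. Rank $k$ has codimension $\binom{3a-k+1}2$ there, and the symmetric arrays form a linear space of dimension $3a(a+1)$. A symmetric $\Phi$ that annihilates both the tangent space and this linear space satisfies the same conditions as above, so it is zero. ∎

Define
$$Q(s,k,a)=3ak-k^2-a^2+s(3k-3a-s),$$
$$f(a,k)=a(m-a)-3\tbinom a2+k(3a-\tau)-\tbinom k2 .$$
The first dimension in Lemma 3 equals $Q+s^2+a^2$.

**Lemma 4.** *Let $\tau\ge m+2$ and let $W$ be generic.*

*(a) Suppose that an array $\mathbb C^s\to E$ has image in $W$ and is a brick onto its support. Let $a$ be the dimension of the support and $k$ the rank. Then $k\ge2$, and*
$$Q(s,k,a)\ge-1,\tag{7}$$
$$Q(s,k,a)\ge k\tau-am,\tag{8}$$
$$3ak-k^2-a^2\ge k\tau-am.\tag{9}$$
*If $s=a$, then $k\ge a$.*

*(b) The symmetric bricks in $K(W)$ of rank $k$ with $a$-dimensional support form a set of dimension at most $f(a,k)$. If this set is nonempty, then $k\ge a$ and $f(a,k)\ge1$.*

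*Proof.* If $\widehat Y=wz^\top$ has rank one, then $w_\alpha z_\beta^\top=w_\beta z_\alpha^\top$. The blocks $w_\alpha$ are therefore proportional, and $w$ is a product vector in $E\otimes B$. Product vectors form a projective variety of dimension $m+1$, which a generic subspace of codimension $\tau\geq m+2$ avoids. Hence $k\ge2$.

The orbit of a brick under $GL_s\times GL_a$ has dimension $s^2+a^2-1$. Comparing with Lemma 3 gives (7). For $s=a$, inequality (7) reads $(3a-k)^2\le4a^2+1$, so $k\ge a$.

For the remaining claims we count incidences. Containing a given $k$-dimensional subspace is a condition of codimension $k\tau$ on $W$. Consider a $\delta$-dimensional family whose members each specify such a subspace. For generic $W$, the members whose subspace lies in $W$ form a set of dimension at most $\delta-k\tau$. Only finitely many families occur below, since $s\le6a$ for a brick.

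The support varies in a Grassmannian of dimension $a(m-a)$. By Lemma 3, the arrays in (a), without the condition on $W$, form a family of dimension $Q+am+s^2$. If one has image in $W$, so does its free $GL_s$-orbit. This gives (8).

The pairs consisting of an $a$-dimensional subspace $E_0\subseteq E$ and a $k$-dimensional subspace of $E_0\otimes B$ form a family of dimension $a(m-a)+k(3a-k)$. This gives (9).

Finally, the symmetric bricks form a family of dimension
$$a(m-a)+3a(a+1)-\tbinom{3a-k+1}2=f(a,k)+k\tau .$$
Those in $K(W)$ are closed under nonzero scaling, so they form a set of dimension at least one if any exist. The bound $k\ge a$ follows from (a). ∎

**Lemma 5.** *Let $Y$ be a nonzero symmetric array with support $E_0$, regarded as an array $E_0^*\to E_0$. At least one of the following holds.*

*(i) There is a subspace $D\subseteq E_0^*$ such that $Y|_D:D\to Y(D)$ is a brick and $\dim D=\dim Y(D)\le m/2$.*

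*(ii) $Y=Y'+Y''$, where $Y'$ is a symmetric brick and $Y''$ is a symmetric array. Their supports intersect in zero, and their images lie in the image of $Y$.*

*Proof.* Choose a minimal nonzero subspace $D\subseteq E_0^*$ with $\dim Y(D)\le\dim D$. It exists because $E_0^*$ has this property. Every proper nonzero $D'\subset D$ satisfies $\dim Y(D')>\dim D'$, so $Y|_D$ is a brick by Lemma 2. Moreover $\dim Y(D)=\dim D$. If $\dim D\ge2$, this follows by considering a hyperplane in $D$. If $\dim D=1$, it holds because the $Y_{\alpha\beta}$ have no common kernel on $E_0^*$.

Let $R=D\cap Y(D)^\perp$. Symmetry gives $Y(R)\subseteq Y(D)\cap D^\perp$. This last space has the same dimension as $R$, because $D$ and $Y(D)$ have equal dimensions. By minimality, $R=D$ or $R=0$.

If $R=D$, then $D$ annihilates $Y(D)$. Hence $2\dim D\le\dim E_0\le m$, and (i) holds.

If $R=0$, then $E_0^*=D\oplus Y(D)^\perp$, and the two summands are orthogonal for every form $Y_{\alpha\beta}$. Let $\pi$ be the projection onto $D$, and put $Y'_{\alpha\beta}=Y_{\alpha\beta}\pi$ and $Y''_{\alpha\beta}=Y_{\alpha\beta}(1-\pi)$. These arrays are symmetric, and their images lie in that of $Y$. The array $Y'$ has support $Y(D)$ and induces the brick $Y|_D$. The support of $Y''$ lies in $D^\perp$, which meets $Y(D)$ in zero. Thus (ii) holds. ∎

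**Proof of Theorem 1.** By Lemma 1 and (4), formula (5) is equivalent to
$$\dim K(W)=\max\{0,h(r)\}\quad\text{for generic }W.\tag{10}$$
The lower bound is (3). In Steps 1–3 we prove the upper bound under the assumptions
$$\tau\ge m+2,\qquad r^2<3m^2.\tag{11}$$

*Step 1: alternative (i) of Lemma 5 does not occur in $K(W)$.* Suppose that it does. We obtain a brick with $s=a\le m/2$ and image in $W$. By Lemma 4, its rank satisfies $k\ge a$ and
$$g(a,k):=am-5a^2+k(6a-\tau)-k^2\ge0 .$$
If $a\le\tau/4$, then $g$ is decreasing in $k$ for $k\ge a$. Hence $g(a,k)\le g(a,a)=a(m-\tau)<0$.

If $\tau/4\le a\le m/2$, maximizing over $k$ gives
$$g(a,k)\le am-5a^2+\tfrac14(6a-\tau)^2 .$$
The right side is convex in $a$. It equals $\tau(m-\tau)/4$ at $a=\tau/4$ and $(r^2-3m^2)/4$ at $a=m/2$. Both values are negative by (11), so again $g(a,k)<0$. In either case we have a contradiction.

*Step 2: every nonzero element of $K(W)$ is a symmetric brick with $a>\tau/2$.* Consider a symmetric brick in $K(W)$, and put $\rho=3a-\tau$. Then $f(a,k+1)-f(a,k)=\rho-k$. If $a\le\tau/2$, then $\rho\le a\le k$, and so
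$$f(a,k)\le f(a,a)=a(m+2-\tau)\le0 .$$
This contradicts Lemma 4(b). Thus every symmetric brick in $K(W)$ has $a>\tau/2>m/2$.

Now take any nonzero $Y\in K(W)$. By Step 1, $Y=Y'+Y''$ as in Lemma 5(ii). If $Y''\ne0$, the same decomposition applied to $Y''$ gives a second symmetric brick in $K(W)$. Its support meets that of $Y'$ in zero. This is impossible, since both supports have dimension greater than $m/2$. Hence $Y=Y'$.

*Step 3: the dimension of $K(W)$.* For $\tau/2<a\le m$, maximizing $f$ over integers $k$ gives
$$f(a,k)\le H(a):=a(m-a)-\tfrac32a(a-1)+\tfrac12(3a-\tau)(3a-\tau+1).$$
The quadratic $H$ is convex, with $H(\tau/2)=\frac\tau2(m+2-\tau)\le0$ and $H(m)=h(r)$. Step 2 and Lemma 4(b) now give $\dim K(W)\le\max\{0,h(r)\}$.

*Step 4: the remaining values of $r$.* Let $r_0$ be the largest integer with $r_0(r_0+1)\le3m(m-1)$. Since $(2m-1)(2m)>3m(m-1)$, we have $r_0\le2m-2$. So (11) holds for every $r\le r_0$.

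If $m\ge3$, then $(2m-2)(2m-1)>3m(m-1)$, and hence $r_0+1\le2m-2$. Also $(r_0+1)^2\le3m(m-1)+r_0+1<3m^2$. So (11) holds for $r=r_0+1$, where $h(r)>0$ and (3) is therefore an equality. If $m\le2$, then $h(r_0)=0$, and (3) is already an equality at $r_0$. In both cases, the last statement of Lemma 1 gives (10) for all larger $r$.

Thus $K(W)=0$ for generic $W$ exactly when $r\le r_0$. This means $\tau^*(n,3)=3m-r_0$, which is (6). ∎

### B. Any number of conductors

For a subspace $S\subseteq E\otimes B$, let $S\wedge B$ be the image of the natural map $S\otimes B\to E\otimes\Lambda^2B$. The kernel of this map is
$$S^{(1)}=(S\otimes B)\cap(E\otimes S^2B).$$

**Definition 3.** A subspace $W\subseteq E\otimes B$ of dimension $r>0$ is *semistable* if
$$\dim(S\wedge B)\ge\frac{qm}{r}\dim S\qquad\text{for every subspace }S\subseteq W.$$
Let $\mathcal T_p$ be the set of ratios $p-r/m$ attained by semistable subspaces, over all $m$.

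Semistability is a Zariski open condition on $W$. Indeed, the violating pairs $S\subseteq W$ form closed subsets of projective flag varieties, so their images in the Grassmannian are closed.

**Lemma 6.** *$\mathcal T_3$ contains every rational $t$ with $1<t\le5/3$.*

*Proof.* Choose integers with $\tau/m=t$ and $\tau\ge m+2$, and take $W$ generic of codimension $\tau$. Put $x=r/m\in[4/3,2)$ and $\theta=3-3/x>0$.

Suppose that $W$ is not semistable. Then some $S\subseteq W$ has $\dim S^{(1)}>\theta\dim S$. Writing $\omega\in S^{(1)}$ as $\sum\omega_{\alpha\beta}\otimes b_\alpha\otimes b_\beta$, the maps $Y_{\alpha\beta}(\omega)=\omega_{\alpha\beta}$ define an array $S^{(1)}\to E$ with image in $S$. Choose a minimal subspace $D\subseteq S^{(1)}$ with $\dim D>\theta\operatorname{rank}Y|_D$. By Lemma 2, $Y|_D$ is a brick onto its support. Its parameters $s,k,a$ satisfy Lemma 4(a), and $s>\theta k$.

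Put $\kappa=k/x$, $u=a-\kappa$ and $c=3x-x^2-1>0$. Since $k\le r$, we have $\kappa\le m$. Direct substitution gives
$$k\tau-am=m(c\kappa-u),\qquad 3ak-k^2-a^2=c\kappa^2+(3x-2)u\kappa-u^2 .$$
If $u<0$, the first expression exceeds $c\kappa^2$ and the second is less than $c\kappa^2$. This contradicts (9), so $u\ge0$.

We have $3k-3a=\theta k-3u$, so $Q$ is strictly decreasing in $s$ for $s\ge\theta k$. Using $\theta k=3(x-1)\kappa$ and $6x-7\ge1$, we obtain
$$Q(s,k,a)<Q(\theta k,k,a)=c\kappa^2-(6x-7)u\kappa-u^2\le\kappa(c\kappa-u)-u^2.\tag{12}$$
If $u<c\kappa$, then (8) gives $Q\ge m(c\kappa-u)\ge\kappa(c\kappa-u)$, contradicting (12). If $u\ge c\kappa$, then
$$u\ge(3-x-1/x)\,k\ge k/2\ge1 .$$
In this case (12) gives $Q<-1$, contradicting (7). ∎

**Lemma 7.** *For $p\ge4$, we have $\mathcal T_{p-1}\subseteq\mathcal T_p$.*

*Proof.* Let $W'\subseteq E\otimes\mathbb C^{p-1}$ be semistable of dimension $r'$, and put $q'=\binom{p-1}2$. We show that $W=W'\oplus(E\otimes b_p)$ is semistable. It has dimension $r=r'+m$, so $p-r/m=p-1-r'/m$.

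Each $\xi\in B^*$ defines a contraction $\xi:W\to E$, with kernel $W_\xi\subseteq E\otimes\ker\xi$. For the last coordinate functional, this contraction is onto and $W_\xi=W'$. By openness, $W_\xi$ is semistable of dimension $r'$ for generic $\xi$.

Fix $S\subseteq W$ of dimension $k$. Choose such a $\xi$ for which $\xi|_S$ also has maximal rank. Put $S'=S\cap W_\xi$ and $k'=\dim S'$. For every $\xi'\in B^*$ we have $\xi'(S')\subseteq\xi(S)$, since otherwise $\xi+\epsilon\xi'$ would have larger rank on $S$ for small $\epsilon\ne0$. (This is the argument of Flanders [15].) Therefore $S'\subseteq\xi(S)\otimes\ker\xi$, and $\dim\xi(S)=k-k'$. Semistability of $W_\xi$ gives
$$q'(k-k')\ge\dim(S'\wedge\ker\xi)\ge\frac{q'm}{r'}k'.\tag{13}$$
It follows that $k'\le kr'/r$.

Contracting the last factor with $\xi$ maps $S^{(1)}$ into $S$. By symmetry, the kernel is $S'^{(1)}$, formed in $\ker\xi$. Hence, by (13),
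$$\dim S^{(1)}\le k+k'\Big(p-1-\frac{q'm}{r'}\Big)\le k+\frac kr\big((p-1)r'-q'm\big).$$
The last step uses $(p-1)r'\ge q'm$, which is semistability of $W'$ applied to $W'$ itself. Finally,
$$\dim(S\wedge B)=pk-\dim S^{(1)}\ge\frac kr\,(p-1+q')\,m=\frac{qm}r\,k .\qquad∎$$

The next step uses a published result. It is King's semistability criterion [12], combined with the determinantal description of semi-invariants [13], [14], for the quiver with two vertices and $p$ parallel arrows.

**Fact.** *Let $T_1,\dots,T_p:X\to Z$ be linear maps between nonzero finite-dimensional spaces. Suppose that*
$$\frac{\dim\sum_\alpha T_\alpha S}{\dim Z}\ge\frac{\dim S}{\dim X}\qquad\text{for every subspace }S\subseteq X.$$
*Then for some $d\ge1$ there are matrices $M_\alpha$, with $d\dim X$ rows and $d\dim Z$ columns, such that $\sum_\alpha T_\alpha\otimes M_\alpha$ is invertible.*

For subspaces $W_i\subseteq E_i\otimes B$, let
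$$\mu:W_1\otimes W_2\to E_1\otimes E_2\otimes\Lambda^2B$$
be the map that takes the exterior product of the two $B$ factors.

**Lemma 8.** *Let $W_1\subseteq E_1\otimes B$ be semistable, with $\dim W_1/\dim E_1=x$. Then there is a semistable $W_2\subseteq E_2\otimes B$ with $\dim W_2/\dim E_2=q/x$ for which $\mu$ is bijective. In particular, $\mathcal T_p$ is closed under*
$$t\mapsto t^\vee=p-\frac q{p-t}.$$

*Proof.* Apply the Fact to the maps $T_\alpha:W_1\to E_1\otimes\Lambda^2B$ given by $T_\alpha w=w\wedge b_\alpha$. We obtain maps $M_\alpha:\mathbb C^{r_2}\to E_2$, where $r_2=dq\dim E_1$ and $\dim E_2=d\dim W_1$. The map $z\mapsto\sum_\alpha M_\alpha z\otimes b_\alpha$ is injective, because $\sum T_\alpha\otimes M_\alpha$ is. Let $W_2$ be its image. Then $\mu=\sum T_\alpha\otimes M_\alpha$ is bijective.

For $S\subseteq W_2$, the map $\mu$ embeds $W_1\otimes S$ in $E_1\otimes(S\wedge B)$. Hence $\dim(S\wedge B)\ge x\dim S$. This is semistability of $W_2$, since $x=q\dim E_2/\dim W_2$. ∎

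**Lemma 9.** *For every $p\ge3$, the set $\mathcal T_p$ contains all rationals in $(1,p/2)$.*

*Proof.* For $p=3$, this follows from Lemma 6. The map $t\mapsto t^\vee$ is a decreasing involution that preserves rationality, and $1^\vee=p/2$.

For $p=4$, Lemmas 6 and 7 give the rationals in $(1,5/3]$. Lemma 8 adds those in $[10/7,2)$, and the two intervals overlap.

For $p\ge5$, induction and Lemma 7 give the rationals in $(1,(p-1)/2)$. Lemma 8 adds those in $(2p/(p+1),\,p/2)$. These intervals overlap because $2p/(p+1)<2\le(p-1)/2$. ∎

**Proof of Theorem 2.** If $K(W)=0$, then (3) gives $r(r+1)\le qm(m-1)$, so $r\le\sqrt q\,m$. Since $r\ge pm-\tau$, we obtain $\tau\ge t_pm$.

For the upper bound, note that $1<t_p<p/2$. Choose a rational $t\in(t_p,p/2)$, and put $x=p-t$. Then $x<\sqrt q$, so $q/x>x$. Lemmas 8 and 9 give subspaces with dimension ratios $x$ and $q/x$ for which $\mu$ is injective.

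Replacing each subspace by a direct sum of copies preserves injectivity. We may therefore assume that both lie in $\mathbb C^d\otimes B$ for the same $d$. Shrink the second subspace to dimension $xd$. Injectivity is an open condition, so $\mu$ is injective for a generic pair of $xd$-dimensional subspaces of $\mathbb C^d\otimes B$.

Given $m\ge d$, let $J=\lfloor m/d\rfloor$. Choose independent $d$-dimensional coordinate subspaces $E_1,\dots,E_J$ of $E$. Choose $W_i\subseteq E_i\otimes B$ of dimension $xd$ so that $\mu$ is injective for every pair $i\ne j$. Fix isomorphisms $\varphi_i:W_i\to\mathbb C^{xd}$, and define
$$W=\Big\{(w_1,\dots,w_J)\in\bigoplus_iW_i\ :\ \sum_i\varphi_i(w_i)=0\Big\}.$$
This space has dimension $(J-1)xd$, and it meets each $W_i$ in zero.

Let $Y\in K(W)$. For $i\ne j$, the $(i,j)$ block of $\widehat Y$ lies in $W_i\otimes W_j$ and is symmetric in the two $B$ factors. It therefore lies in $\ker\mu=0$. So $\widehat Y$ is block diagonal, and the image of its $i$th block lies in $W\cap W_i=0$. Hence $K(W)=0$.

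Taking a basis of $W^\perp$ as the voltage differences, Lemma 1 gives
$$\tau^*(n,p)\le pm-(J-1)xd\le tm+2xd .$$
Here $d$ does not depend on $n$. Letting $n\to\infty$ and then $t\downarrow t_p$ completes the proof. ∎
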